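# A Short Proof of the Parameterized Frequency-Dependent Bounded Real Lemma and Error Bounds for Stable Mapped Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Balanced truncation comes with an error bound on the whole frequency axis, while many applications need accuracy on one band only. Du and Benner obtained in-band bounds by truncating parameterized frequency-dependent (PFD) mapped systems. Their main theorem, the PFD bounded real lemma, was derived by converting solutions of Lur'e equations into certificates for the generalized Kalman–Yakubovich–Popov (KYP) lemma. In this paper, we prove it from one resolvent identity and the maximum modulus principle. Each mapped system is a scaled copy of the given system in a new frequency variable, and the band lies in the region where the maximum principle applies. We assume that the mapped system has no pole in the open instability region. The original proof needs this tacitly, and the statement is false without it. The discrete-time low- and middle-frequency mappings and the upper type high-frequency mapping are treated exactly as printed. The other five need a correction of signs or scaling, as we show by counterexamples. The in-band error bounds are also proved from first principles, for stable mapped systems and with the exact inverse mappings.

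## I. Introduction

### A. Problem Formulation

Consider a linear time-invariant system with realization $(A,B,C,D)$ of order $n$ and transfer function

$$G(s)=C(sI-A)^{-1}B+D .$$

The matrices may be real or complex. Finite-frequency model order reduction asks for a system $G_r$ of order $r<n$, together with a bound on $\sigma_{\max}(G(\jmath\omega)-G_r(\jmath\omega))$ over one of the following ranges.

| LF (low-frequency) | MF (middle-frequency) | HF (high-frequency) |
|---|---|---|
| $\Omega_l=[-\varpi_l,\varpi_l]$ | $\Omega_m=[\varpi_1,\varpi_2]$ | $\Omega_h=(-\infty,-\varpi_h]\cup[\varpi_h,\infty)$ |

Here $\varpi_l,\varpi_h>0$ and $\varpi_1<\varpi_2$. We write $\varpi_c=(\varpi_1+\varpi_2)/2$ and $\varpi_d=(\varpi_2-\varpi_1)/2$, so that LF is the case $\varpi_c=0$, $\varpi_d=\varpi_l$.

For each range, Du and Benner [1] associate with $G$ four mapped systems that depend on a real parameter $\rho$. Their main theorem [1, Theorem 2.7] bounds the gain of $G$ on $\Omega_m$ by $(\rho^2+\varpi_d^2)^{1/2}$ times the entire-frequency gain of a mapped system. Together with its HF version [1, Theorem 2.12], it yields the error bounds for PFD balanced truncation (PFDBT) [1, Theorems 3.3 and 3.7]. Our aim is an elementary proof of these results.

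### B. Literature Review

The only earlier proof known to us is the one in [1]. It applies the KYP lemma [2] to a mapped system, rewrites the three resulting Lur'e equations block by block, and concludes with the generalized KYP lemma [3]. Each mapping requires its own matrix computation, and the HF proof is omitted.

The tools used here are classical. State-space formulas for a Möbius change of variable appear in [4], and for the bilinear transformation in [5]. Combining such a change of variable with balancing goes back at least to Jonckheere and Li [6], which we cite from memory. In a companion paper, Du and Benner recognize a different auxiliary system as a Möbius transform of $G$ [7, Proposition 3.2], but derive its single-frequency error bound from the generalized KYP lemma. Borghi, Breiten and Gugercin [8] develop balanced truncation with conformal maps. They describe the image of a half-plane by a Hermitian polynomial, as we do below, and obtain an error bound of $\mathcal H_2$ type.

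The error bound for standard discrete-time balanced truncation is found in [9]. We include a proof for completeness. It is a frequency-domain form of the known argument based on the sum and difference of the full and truncated states; see [10], [11].

### C. Contributions and Structure

1. We identify the PFD mappings, corrected where necessary, as instances of one Möbius formula. The constant in the PFD bounded real lemma is the modulus of the determinant of the Möbius map.
2. For mapped systems without poles in the open instability region, we deduce all cases of the lemma from the maximum principle, with the constants of [1]. No KYP lemma, matrix inequality or controllability assumption is used.
3. For stable mapped systems, we obtain the PFDBT error bounds by substitution, without even the maximum principle.

Section II proves the bounded real lemmas, and Section III the error bounds. Our departures from the printed statements of [1] are listed in Remarks 2.5, 2.8 and 3.3. Section IV gives counterexamples to the printed versions, and Section V concludes.

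**Notation.** Transfer functions are regarded as rational functions on the Riemann sphere. Boldface letters denote mapped systems. The closed instability region is

$$\mathbb E=\{|z|\ge1\}\cup\{\infty\}\ \text{ in discrete time},\qquad \mathbb E=\{\operatorname{Re}z\ge0\}\cup\{\infty\}\ \text{ in continuous time}.$$

In both cases $\mathbb E$ is a closed disc on the sphere, and its boundary $\partial\mathbb E$ is the entire frequency range. For $W>0$, we put $\|x\|_W^2=x^*Wx$.

## II. Möbius Transformations and PFD Bounded Real Lemmas

We first record the change-of-variable formula, and then apply it to the MF and HF ranges.

### A. Change of the Frequency Variable

Let $N(s)=as+b$ and $M(s)=cs+d$ have determinant $\Delta=ad-bc\ne0$, and let $\varphi=N/M$. Whenever $R=M(A)^{-1}$ exists, define the *mapped system* $\mathbf G(z)=\mathbf C(zI-\mathbf A)^{-1}\mathbf B+\mathbf D$ by

$$\mathbf A=N(A)R,\qquad \mathbf B=RB,\qquad \mathbf C=CR,\qquad \mathbf D=\Delta^{-1}(D-c\,CRB).\tag{1}$$

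**Lemma 2.1.** $G(s)=\Delta\,\mathbf G(\varphi(s))$.

*Proof.* Expanding gives $N(s)M(A)-M(s)N(A)=\Delta(sI-A)$. Hence $\varphi(s)I-\mathbf A=\Delta(sI-A)R/M(s)$. Since $M(s)I=M(A)+c(sI-A)$,

$$\Delta\,R\,(\varphi(s)I-\mathbf A)^{-1}R=M(s)(sI-A)^{-1}R=(sI-A)^{-1}+cR .$$

Multiply by $C$ on the left and by $B$ on the right, and add $\Delta\mathbf D=D-c\,CRB$. ∎

For $s\in\mathbb C$, clearing the denominator shows that $\varphi(s)\in\mathbb E$ if and only if $q(s)\ge0$, where

$$q=|N|^2-|M|^2\ \text{ in discrete time},\qquad q=2\operatorname{Re}(N\overline M)\ \text{ in continuous time}.$$

### B. PFD Bounded Real Lemma (MF and LF Cases)

**Definition 2.2.** Let $\rho\in\mathbb R$, $\kappa=(\rho^2+\varpi_d^2)^{1/2}$ and $v=\jmath\varpi_c-s$. The PFD mapped systems for $\Omega_m$ are given by (1) with the following data.

| Type | Time | $M(s)$ | $N(s)$ | $\Delta$ |
|---|---|---|---|---|
| a) upper | discrete | $v+\rho$ | $\kappa$ | $\kappa$ |
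| b) lower | discrete | $\kappa v/\varpi_d$ | $\varpi_d+\rho v/\varpi_d$ | $\kappa$ |
| c) left | continuous | $\jmath\varpi_1-s$ | $\Delta-M(s)/2$ | $-(\rho+\jmath\varpi_d)$ |
| d) right | continuous | $\jmath\varpi_2-s$ | $\Delta-M(s)/2$ | $-(\rho-\jmath\varpi_d)$ |

In each row the last entry equals $ad-bc$, and $|\Delta|=\kappa$. Rows a) and b) reproduce equations (13) and (14) of [1] exactly. Rows c) and d) are corrected forms of its equations (15) and (16).

**Proposition 2.3.** For $s\in\mathbb C$, we have $\varphi(s)\in\mathbb E$ if and only if $s$ lies in the closed disc $\mathbb K$ with radius $\kappa$ and center $\jmath\varpi_c+\rho$ (center $\jmath\varpi_c-\rho$ for the lower type). In particular, $\varphi(\jmath\omega)\in\mathbb E$ for all $\omega\in\Omega_m$.

*Proof.* In rows c) and d) we have $M-\Delta=v+\rho$. Thus

$$\begin{aligned}
\text{a)}\quad&q=\kappa^2-|v+\rho|^2,\\
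\text{b)}\quad&q=\varpi_d^2+2\rho\operatorname{Re}v-|v|^2=\kappa^2-|v-\rho|^2,\\
\text{c), d)}\quad&q=|\Delta|^2-|M-\Delta|^2=\kappa^2-|v+\rho|^2 .
\end{aligned}$$

At $s=\jmath\omega$, each of these equals $\varpi_d^2-(\omega-\varpi_c)^2$, which is nonnegative on $\Omega_m$. ∎

**Theorem 2.4 (PFD bounded real lemma, MF and LF cases).** Let $\mathbf G$ be any of the four systems of Definition 2.2, and assume that it has no pole in the interior of $\mathbb E$. If $\sigma_{\max}(\mathbf G)\le\gamma$ over the entire frequency range, then

$$\sigma_{\max}(G(\jmath\omega))\le(\rho^2+\varpi_d^2)^{1/2}\,\gamma\qquad\text{for all }\omega\in\Omega_m .$$

*Proof.* The rational function $\mathbf G$ is bounded on $\partial\mathbb E$, so it has no pole anywhere in $\mathbb E$. The maximum modulus principle, applied to $\eta^*\mathbf G(z)\xi$ for unit vectors $\xi,\eta$, gives $\sigma_{\max}(\mathbf G)\le\gamma$ throughout $\mathbb E$. For $\omega\in\Omega_m$, Lemma 2.1 and Proposition 2.3 now yield

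$$\sigma_{\max}(G(\jmath\omega))=\kappa\,\sigma_{\max}\big(\mathbf G(\varphi(\jmath\omega))\big)\le\kappa\gamma .\qquad∎$$

**Remark 2.5.** Theorem 2.4 differs from the printed Theorem 2.7 of [1] in two respects.

(i) The hypothesis on the poles is not stated there, but it cannot be dropped (Example 4.1). It excludes no case in which the original argument applies. That argument starts from a matrix $P>0$ with $\mathbf AP\mathbf A^*-P\le0$, or with $\mathbf AP+P\mathbf A^*\le0$ in continuous time. Testing this inequality on a left eigenvector shows that $\mathbf A$ has no eigenvalue in the interior of $\mathbb E$.

(ii) In the left and right type state matrices, [1] prints the opposite sign of $\jmath\varpi_d$. With that sign the conclusion fails even for stable mapped systems (Example 4.2). We have reversed the sign and taken $\mathbf D$ from (1).

**Remark 2.6.** Call $\rho$ *admissible* if $\mathbf A$ is defined and has no eigenvalue in $\mathbb E$. Since $\mathbf A=\varphi(A)$, this says that $A$ has no eigenvalue in $\mathbb K$. For a Hurwitz matrix $A$ with eigenvalues $\lambda_i$, it is equivalent to

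$$\rho>\max_i\frac{\varpi_d^2-|\lambda_i-\jmath\varpi_c|^2}{2\,|\operatorname{Re}\lambda_i|},$$

with $-\rho$ in place of $\rho$ for the lower type. This is [1, Proposition 2.6] with the signs in the threshold corrected. For admissible $\rho$, the best bound $\kappa\gamma$ in Theorem 2.4 is exactly the maximum of $\sigma_{\max}(G)$ over $\mathbb K$, a disc that has the band $\jmath\Omega_m$ as a chord. Constant $G$ shows that the factor $\kappa$ cannot be reduced.

### C. PFD Bounded Real Lemma (HF Case)

Now let $\kappa=(\rho^2+\varpi_h^2)^{1/2}$. The PFD mapped systems for $\Omega_h$ are given by (1) with the following data. Again $|\Delta|=\kappa$ in each row.

| Type | Time | $M(s)$ | $N(s)$ | $\Delta$ |
|---|---|---|---|---|
| a) upper | discrete | $\kappa$ | $s+\rho$ | $\kappa$ |
| b) lower | discrete | $\varpi_h-\rho s/\varpi_h$ | $\kappa s/\varpi_h$ | $\kappa$ |
| c) left | continuous | $\jmath\varpi_h-s$ | $\Delta+M(s)/2$ | $-(\rho+\jmath\varpi_h)$ |
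| d) right | continuous | $-\jmath\varpi_h-s$ | $\Delta+M(s)/2$ | $-(\rho-\jmath\varpi_h)$ |

**Theorem 2.7 (PFD bounded real lemma, HF case).** Let $\mathbf G$ be any of these four systems, and assume that it has no pole in the interior of $\mathbb E$. If $\sigma_{\max}(\mathbf G)\le\gamma$ over the entire frequency range, then

$$\sigma_{\max}(G(\jmath\omega))\le(\rho^2+\varpi_h^2)^{1/2}\,\gamma\qquad\text{for all }\omega\in\Omega_h .$$

*Proof.* In every row $q=|s+\rho|^2-\kappa^2$. This is immediate in a). In b), $q=|s|^2+2\rho\operatorname{Re}s-\varpi_h^2$. In c) and d), $q=|M+\Delta|^2-|\Delta|^2$ and $M+\Delta=-(s+\rho)$. Hence $q(\jmath\omega)=\omega^2-\varpi_h^2$, so that

$$\varphi(\jmath\omega)\in\mathbb E\qquad\text{for all }\omega\in\Omega_h.\tag{2}$$

As before, the maximum principle gives $\sigma_{\max}(\mathbf G)\le\gamma$ on $\mathbb E$, and Lemma 2.1 gives the claim. ∎

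**Remark 2.8.** Row a) is the mapping printed in [1]. Row b) is the printed mapping with its parameter replaced by $\rho/\varpi_h$. Equivalently, the printed lower type mapping satisfies Theorems 2.7 and 3.2 with $\varpi_h(\rho^2+1)^{1/2}$ in place of $(\rho^2+\varpi_h^2)^{1/2}$. In rows c) and d), $\mathbf A$ is the negative of the printed state matrix, and $\mathbf D$ is taken from (1). Examples 4.2 and 4.3 show that the printed versions of b)–d) fail. In all four rows, $\rho$ is admissible exactly when every eigenvalue of $A$ satisfies $|\lambda+\rho|<\kappa$.

## III. Error Bounds for PFD Balanced Truncation

The standard truncation bound can be proved directly at each point of $\mathbb E$. The in-band bounds then follow on substituting $z=\varphi(\jmath\omega)$.

### A. Standard Balanced Truncation

In a balanced minimal realization of a stable discrete-time system, both Gramians equal $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_n)>0$, the matrix of Hankel singular values. In particular,

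$$\mathbf A^*\Sigma\mathbf A+\mathbf C^*\mathbf C\le\Sigma,\qquad \mathbf A\Sigma\mathbf A^*+\mathbf B\mathbf B^*\le\Sigma.\tag{3}$$

Let $\mathbf G_r$, with realization $(\mathbf A_r,\mathbf B_r,\mathbf C_r,\mathbf D)$, be obtained by keeping the first $r$ states.

**Lemma 3.1 (cf. [9]–[11]).** If (3) holds with a diagonal $\Sigma>0$, then

$$\sigma_{\max}(\mathbf G(z)-\mathbf G_r(z))\le2\sum_{i>r}\sigma_i\qquad\text{for all }z\in\mathbb E.$$

*Proof.* Taking leading principal blocks shows that every truncation inherits (3). By the triangle inequality, it suffices to treat $r=n-1$. For all $x$ and $u$, (3) gives

$$\|\mathbf Ax\|_\Sigma^2+\|\mathbf Cx\|^2\le\|x\|_\Sigma^2,\qquad \|\mathbf Ax+\mathbf Bu\|_{\Sigma^{-1}}^2\le\|x\|_{\Sigma^{-1}}^2+\|u\|^2.\tag{4}$$

The second inequality holds because $\Sigma^{-1/2}[\mathbf A\Sigma^{1/2},\ \mathbf B]$ is a contraction.

Fix $u$ and a finite $z$ with $|z|\ge1$ that is not an eigenvalue of $\mathbf A$ or $\mathbf A_r$. Let $x=(zI-\mathbf A)^{-1}\mathbf Bu$, and let $\tilde x$ be $(zI-\mathbf A_r)^{-1}\mathbf B_ru$ with a zero appended. With $e_n$ the last unit vector, there is a scalar $w$ such that

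$$\mathbf Ax+\mathbf Bu=zx,\qquad \mathbf A\tilde x+\mathbf Bu=z(\tilde x+we_n).$$

The output error is $y=(\mathbf G(z)-\mathbf G_r(z))u=\mathbf C(x-\tilde x)$. Apply the first inequality of (4) to $x-\tilde x$, and the second to the pair $(x+\tilde x,\,2u)$. Replace the factor $|z|^2\ge1$ on the left by $1$. The first $n-1$ coordinates then cancel, leaving

$$\|y\|^2\le\sigma_n\big(|x_n|^2-|x_n-w|^2\big),\qquad |x_n+w|^2-|x_n|^2\le4\sigma_n\|u\|^2 .$$

Therefore $\|y\|^2\le2\sigma_n\operatorname{Re}(\overline{x_n}\,w)\le4\sigma_n^2\|u\|^2$. The rational function $\mathbf G-\mathbf G_r$ is thus bounded by $2\sigma_n$ at all but finitely many points of $\mathbb E$, and hence on all of $\mathbb E$. ∎

### B. PFD Balanced Truncation (LF, MF and HF Cases)

**Algorithm 1 (PFDBT, after [1]).**

*Input:* $(A,B,C,D)$, a frequency range, its upper or lower type mapping, an admissible $\rho$, and an order $r$ not exceeding the McMillan degree of $G$.

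*Step 1.* Form $\mathbf G$ by (1), and let $\sigma_1\ge\dots\ge\sigma_n\ge0$ be its Hankel singular values.

*Step 2.* Truncate a balanced minimal realization of $\mathbf G$ to obtain $(\mathbf A_r,\mathbf B_r,\mathbf C_r,\mathbf D)$.

*Step 3.* Provided that $S=(aI-c\mathbf A_r)^{-1}$ exists, invert the mapping:

$$A_r=(d\mathbf A_r-bI)S,\quad B_r=\Delta S\mathbf B_r,\quad C_r=\Delta\mathbf C_rS,\quad D_r=\Delta(\mathbf D+c\,\mathbf C_rS\mathbf B_r).\tag{5}$$

*Output:* the system $G_r$ with realization $(A_r,B_r,C_r,D_r)$.

**Theorem 3.2 (in-band error bounds).** Let $\rho$ be admissible, and let $G_r$ be produced by Algorithm 1. Then, for all $\omega$ in the chosen range,

$$\sigma_{\max}(G(\jmath\omega)-G_r(\jmath\omega))\le2(\rho^2+\varpi^2)^{1/2}\sum_{i=r+1}^n\sigma_i ,$$

where $\varpi$ is $\varpi_l$, $\varpi_d$ or $\varpi_h$ for $\Omega_l$, $\Omega_m$ or $\Omega_h$, respectively.

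*Proof.* From (5), $M(A_r)=\Delta S$ and $N(A_r)=\Delta\mathbf A_rS$. So (1) maps $G_r$ to $\mathbf G_r$, and Lemma 2.1 gives

$$G(\jmath\omega)-G_r(\jmath\omega)=\Delta\,(\mathbf G-\mathbf G_r)(\varphi(\jmath\omega)).$$

Here $|\Delta|=(\rho^2+\varpi^2)^{1/2}$, and $\varphi(\jmath\omega)\in\mathbb E$ by Proposition 2.3 or (2). Lemma 3.1 completes the proof. ∎

**Remark 3.3.** The algorithms of [1] also require an admissible $\rho$ and the existence of the inverse mapping. The proof of the error bound there uses that the mapping sends $G_r$ to $\mathbf G_r$, which is what (5) ensures. The formulas printed in [1, Algorithm 2] deviate from this. The first routine omits the factor $\kappa$ in front of $\mathbf D$, and the second does not invert the lower type mapping as it is defined there. If $S$ does not exist, our bound still holds for the possibly improper function $G_r=\Delta\,\mathbf G_r\circ\varphi$, by the same proof.

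## IV. Illustrating Examples

The following examples show why the printed statements of [1] had to be amended. They are not used in the proofs.

**Example 4.1 (the hypothesis on the poles).** Take $(A,B,C,D)=(-\varepsilon,1,1,0)$ with $0<\varepsilon<1/2$, so that $G(s)=1/(s+\varepsilon)$ is stable and minimal. Let $\Omega_m=[-1,1]$ and $\rho=0$, so that $\kappa=1$ and $\mathbb K$ is the unit disc. Each of the four mapped systems has entire-frequency gain

$$\gamma=\max_{|s|=1}|G(s)|=\frac1{1-\varepsilon}<\frac1\varepsilon=G(0).$$

Thus Theorem 2.4 fails if the hypothesis on the poles is removed.

**Example 4.2 (the continuous-time mappings).** For the same data, the left and right type state matrices printed in [1] are $-\frac12+\jmath/(\varepsilon-\jmath)$ and $-\frac12-\jmath/(\varepsilon+\jmath)$. As $\varepsilon\to0$, both tend to $-3/2$, and the other printed matrices have finite limits. The printed mapped systems are therefore stable with uniformly bounded gain for small $\varepsilon$, whereas $G(0)\to\infty$.

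For the HF case, take $\varpi_h=1$, $\rho=0$ and the companion realization of $G(s)=1/((s+\varepsilon)^2+4)$. The printed state matrices are $-\frac12I\pm\jmath(\pm\jmath I-A)^{-1}$, and their eigenvalues tend to $-3/2$ and $-1/6$. Again the mapped systems are stable with bounded gain, whereas $|G(2\jmath)|\to\infty$.

**Example 4.3 (the lower type HF mapping).** The printed mapping is (1) with $M=\varpi_h-\rho s$ and $N=(\rho^2+1)^{1/2}s$. For $\rho=\varpi_h=3$ its determinant is $\Delta=\sqrt{90}$, while the printed constant is $\kappa=\sqrt{18}$. The system $G\equiv1$ has $\gamma=1/\Delta$, so the printed bound $1\le\kappa\gamma$ is false.

The printed error bound fails as well. For $G(s)=\operatorname{diag}(2/s,1/s)$ we get $\mathbf A=0$, $\sigma_1=2/9$ and $\sigma_2=1/9$. Since $|\varphi(3\jmath)|=1$, the error for $r=1$ at $\omega=3$ equals $\Delta\sigma_2$, which exceeds $2\kappa\sigma_2$.

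## V. Conclusions

With the corrections stated above, every PFD mapping is a Möbius change of the frequency variable that sends the prescribed band into the closed instability region. When the mapped system has no pole inside that region, the PFD bounded real lemma is the maximum modulus principle in the new variable. For admissible parameters, the PFDBT error bound is the standard truncation bound evaluated at $z=\varphi(\jmath\omega)$.
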